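\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Luk}{\textnormal{\textsf{\L}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Zr}{\mathbb{Z}_r}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\newtheorem{example}{Example}

\title{Compilability of Abduction in Łukasiewicz Logic:\\
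A Tight Dichotomy for Interval Clause Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an abduction problem in Łukasiewicz logic can be rewritten into the fragments where deduction is linear programming, such as simple clause theories and fuzzy logic programmes. The rewriting may add variables and rename hypotheses, but it must preserve the set of solutions. We answer this for every fixed finite language of constraints defined by interval clauses, with interval literals always available. If the finite structure associated with the language has bounded width, every problem can be rewritten in polynomial time, even into a Horn problem. Otherwise, some problems with $N$ symbols require size $2^{\Omega(N)}$, even if the target may use linear matrix inequalities with arbitrary real coefficients. This bound is unconditional and, up to the constant in the exponent, matches the cost of listing all sets of hypotheses. The proof also gives a polynomial-time computable monotone function of $N$ variables whose monotone circuits have size $2^{\Omega(N)}$.
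\end{abstract}

\section{Introduction}

In logic-based abduction, one is given a theory, an observation and a stock of hypotheses. A solution is a set of hypotheses that is consistent with the theory and, together with it, entails the observation \citep{EG95}. The cost of finding solutions depends on the constraints that the theory is allowed to use \citep{CZ06}. It is thus natural to write a theory in a convenient language and then \emph{compile} it into a language where reasoning is cheap \citep{SK96}.

Truth degrees give this idea more room. A variable with values in $[0,1]$ can hold a flow, a probability or a weighted count, and deduction remains tractable as long as the constraints are linear. We determine, for all languages of threshold constraints, whether this additional room helps.

\paragraph{Abduction in Łukasiewicz Logic}
Abduction from fuzzy logic programmes was considered by \citet{Voj99}. Its systematic complexity analysis in Łukasiewicz logic $\Luk$ is due to \citet{IK25}, and was extended to probabilistic contexts by \citet{FIK26}. Inoue and Kozhemiachenko take \emph{interval literals}, such as $p\geq\frac14$, as hypotheses. They show that solution existence is $\Sigma^{\mathsf P}_2$-complete for theories consisting of disjunctions of interval literals. It is only $\mathsf{NP}$-complete for \emph{simple clause} theories and Łukasiewicz fuzzy logic programmes, which amount to systems of linear inequalities. They also find one class of interval clause theories, the cover-free ones, that reduces to Horn abduction. This raises the question of how far the easy fragments reach: which interval clause theories can be brought into them, and at what cost?

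\paragraph{Compilation and Lower Bounds}
The non-compilability results for abduction by \citet{LS07} rest on complexity assumptions. Such assumptions cannot separate two formalisms in both of which solutions are recognised in polynomial time. For \emph{Horn} targets, unconditional bounds come from monotone circuits \citep[cf.][]{BKNW09}. The relation between monotone circuits and constraint languages goes back to \citet{FV98}. \citet{GKRS19} proved a bound $2^{N^{\Omega(1)}}$ for linear equations, and \citet{CO23} classified the Boolean languages. The largest explicit bound for monotone circuits that we know of is $2^{N^{1/2-o(1)}}$ \citep{CKR22}. Bounds $2^{\Omega(N)}$ are known for monotone formulas and real span programs \citep{PR17}.

\emph{Linear} targets correspond to the monotone linear programming gates of \citet{OP19}, which are superpolynomially stronger than monotone circuits. They and \citet{Hru20} asked for explicit lower bounds; see \citet{Part26} for a recent discussion. \citet{She26} bounds circuits of linear programs when the bit length of the coefficients is charged. For linear and semidefinite formulations of \emph{optimisation} problems, strong lower bounds are known \citep{LRS15,OAI26,KL26,BI26}. These bound the rank of a matrix with a prescribed shift. In our setting, the matrix is shifted by some $\varepsilon>0$ that depends on the compilation and can be arbitrarily small.

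\paragraph{Contributions}
We prove a dichotomy for all finite languages of interval clause constraints (Theorem~\ref{thm:main}). Either all problems compile in polynomial time into Horn problems, or compilations have worst-case size $2^{\Theta(N)}$. The border is bounded width. It is the same for Horn theories, simple clause theories, fuzzy logic programmes and arbitrary semidefinite constraints. Thus, truth degrees do not make any further language polynomially compilable. On the hard side, they improve on brute force by at most a constant factor in the exponent.

The main tool is a lower bound on positive semidefinite factorisations that holds for every shift $\varepsilon>0$ and uses gadgets of constant size (Theorem~\ref{thm:rank}). The first property permits arbitrary real coefficients. The second gives the optimal order of the exponent, also for monotone circuits (Corollary~\ref{cor:monotone}).

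\paragraph{Plan of the Paper}
Section~\ref{sec:luk} recalls abduction in $\Luk$. Section~\ref{sec:languages} defines languages and compilations and states the dichotomy. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:rank}, which can be read on its own, proves the bound on factorisations, and Section~\ref{sec:lower} applies it to abduction. Section~\ref{sec:conclusion} lists open questions. Two lemmas that adapt known constructions are proved in the appendix.

\section{Łukasiewicz Logic and Abduction}\label{sec:luk}

We follow the terminology of \citet{IK25}. A valuation $v$ maps variables to $[0,1]$ and is extended by
\[
v(\neg\phi)=1-v(\phi),\qquad
v(\phi\oplus\psi)=\min(1,v(\phi)+v(\psi)),\qquad
v(\phi\odot\psi)=\max(0,v(\phi)+v(\psi)-1).
\]
An \emph{interval literal} is an expression $p\lozenge c$ with $\lozenge\in\{\leq,<,\geq,>\}$ and rational $c\in[0,1]$, its \emph{boundary value}. It has value $1$ if $v(p)\lozenge c$, and $0$ otherwise. Its negation is equivalent to an interval literal. \emph{Interval clauses} and \emph{interval terms} are, respectively, $\oplus$-disjunctions and $\odot$-conjunctions of interval literals. \emph{Simple clauses} and \emph{simple terms} are built in the same way from variables and their negations. A \emph{model} of $\Gamma$ gives value $1$ to all its members, and $\Gamma\models\chi$ means that all models of $\Gamma$ are models of $\chi$.

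\begin{definition}[Abduction problems]
An \emph{abduction problem} $\Pb=\langle\Gamma,\chi,\Hs\rangle$ consists of a finite theory $\Gamma$, an observation $\chi$ and a finite set $\Hs$ of interval literals, the hypotheses. A set $T\subseteq\Hs$ is a \emph{solution} if $\Gamma\cup T$ has a model and $\Gamma\cup T\models\chi$. We distinguish three kinds of problems.
\begin{itemize}
\item In a \emph{simple clause problem}, $\Gamma$ consists of simple clauses and interval terms, and $\chi$ is a simple or interval clause or term.
\item In a \emph{fuzzy logic programming (FLP) problem}, $\Gamma$ consists of conditions $v(\phi)=c$ with $\phi$ a simple clause and $c\in(0,1]$ rational, and $\chi$ is such a condition or an interval term.
\item In a \emph{Horn problem}, $\Gamma$ consists of simple clauses with at most one unnegated literal, $\chi$ is a variable, and all hypotheses have the form $p\geq1$.
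\end{itemize}
\end{definition}

Forward chaining is sound in $\Luk$, and Boolean models are $\Luk$-models. Hence, a Horn problem has the same solutions in $\Luk$ as in classical logic. We write its clauses as rules.

\begin{convention}
The \emph{size} of a problem is its number of symbols, where each occurrence of a variable or a constant counts as one symbol. We write $[n]$ for $\{1,\ldots,n\}$.
\end{convention}

\section{Interval Languages and Compilations}\label{sec:languages}

\begin{definition}[Interval languages]
A \emph{scheme} is a finite set of interval clauses. Its \emph{instances} arise by substituting variables for variables. An \emph{interval language} $\Lambda$ is a finite set of schemes. In a \emph{$\Lambda$-problem}, the theory is a list of instances of schemes from $\Lambda$ and of arbitrary interval literals, and the observation is an interval clause or an interval term.
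\end{definition}

Every relation on a finite set of rational truth values is defined by a scheme. Interval languages thus include all finite constraint languages of all finitely-valued Łukasiewicz logics.

\begin{definition}[Cell structure]
Let $0=c_0<\dots<c_j=1$ list $0$, $1$ and the boundary values occurring in $\Lambda$. The \emph{cells} are the sets $\{c_i\}$ and $(c_i,c_{i+1})$, in their natural order. The finite structure $\A_\Lambda$ has the cells as its elements. It has a relation for each scheme, consisting of the tuples of cells on which the scheme holds, and a unary relation for each set of consecutive cells.
\end{definition}

A finite structure $\A$ has \emph{bounded width} if some Datalog program derives its goal on exactly the unsatisfiable sets of constraints over $\A$ \citep{FV98}. This holds, for instance, if the relations of $\A$ are preserved by the minimum, the maximum or the median of a linear order.

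\begin{example}\label{ex:sensors}
Suppose that the variables are sensor readings. A scheme such as $(p\leq\frac23)\oplus(q>\frac14)$ says that a high reading of one sensor excludes a low reading of another. If all clauses in $\Lambda$ have at most two literals, then the median preserves $\A_\Lambda$, and so the width is bounded.

Now consider a parity check: an even number of $p$, $q$ and $s$ are at least $\frac12$. This is a scheme of four interval clauses; let $\Lambda_{\mathsf{par}}$ consist of it alone. Solutions of $\Lambda_{\mathsf{par}}$-problems are recognised in polynomial time by Gaussian elimination. Nevertheless, $\Lambda_{\mathsf{par}}$ will turn out to be on the hard side of the dichotomy.
\end{example}

For the lower bound, we allow targets that are much more general than those of Section~\ref{sec:luk}. A \emph{linear matrix inequality} (LMI) of order $j\geq1$ is a condition $L(p)\succeq0$, where $L$ is an affine map from real vectors to real symmetric $j\times j$ matrices.

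\begin{definition}[Semidefinite problems]
A \emph{semidefinite problem} consists of finitely many LMIs in a common vector of variables: a theory $L_0$, one LMI $L_h$ for each hypothesis $h$, and \emph{failure cases} $L^1,\ldots,L^j$. The observation is that no failure case holds. Accordingly, $T$ is a solution if the system consisting of $L_0$ and all $L_h$ with $h\in T$ is feasible, but becomes infeasible upon adding any one $L^i$. The \emph{size} is the sum of the orders of the LMIs. The coefficients and the number of variables are not charged.
\end{definition}

\begin{definition}[Compilations]
A problem $\Pb'$ is a \emph{compilation} of $\Pb$ if there is a bijection between their hypotheses under which they have the same solutions.
\end{definition}

The two theories need not share any variables, and a compilation need not be computable from $\Pb$.

\begin{proposition}\label{prop:targets}
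Every Horn, simple clause or FLP problem of size $N$ has a semidefinite compilation of size $O(N)$.
\end{proposition}
\begin{proof}
The bounds $0\leq p\leq1$, the theory and each hypothesis are conjunctions of linear inequalities. The failure of the observation is a conjunction or a disjunction of linear inequalities. A weak inequality is an LMI of order $1$. A strict inequality $\ell>0$ is expressed by $\left(\begin{smallmatrix}\ell&1\\1&q\end{smallmatrix}\right)\succeq0$ with a fresh real variable $q$. Conjunctions are expressed by block-diagonal matrices.
\end{proof}

We can now state the main result. Table~\ref{tab:results} summarises it.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a fixed interval language.
\begin{enumerate}
\item If $\A_\Lambda$ has bounded width, then a Horn compilation of any $\Lambda$-problem can be computed in polynomial time.
\item Otherwise, there is $c>0$ such that, for every sufficiently large $N$, some $\Lambda$-problem of size at most $N$ has no semidefinite compilation of size less than $2^{cN}$.
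\item In either case, every $\Lambda$-problem of size $N$ has a Horn compilation of size $O(N2^N)$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
$\A_\Lambda$&Horn&Simple clause&FLP&Semidefinite\\\midrule
bounded width&$N^{O(1)}$&$N^{O(1)}$&$N^{O(1)}$&$N^{O(1)}$\\[.2em]
unbounded width&$2^{\Theta(N)}$&$2^{\Theta(N)}$&$2^{\Theta(N)}$&$2^{\Theta(N)}$
\end{tabular}
\caption{Worst-case size of a smallest compilation of a $\Lambda$-problem of size at most $N$. The implied constants depend on $\Lambda$.}
\label{tab:results}
\end{table}

\section{Compilation into the Horn Fragment}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Items 1 and 3]
Let $\Pb=\langle\Gamma,\chi,\Hs\rangle$. We rename each $\lambda\in\Hs$ to $h_\lambda\geq1$ with a fresh variable $h_\lambda$. The new observation is a fresh variable $q$.

For Item~3, take the clause $\neg q'$ with $q'$ fresh. Add the rule $\bigodot_{\lambda\in T}h_\lambda\to q'$ whenever $\Gamma\cup T$ has no model, and the rule $\bigodot_{\lambda\in T}h_\lambda\to q$ whenever $\Gamma\cup T\models\chi$.

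For Item~1, let $\Pi$ be a Datalog program witnessing bounded width. Given a set $\Theta$ of interval literals over the variables of $\Pb$, let $\Delta_\Theta$ consist of the following rules, where $\lambda$ and $\lambda'$ range over the members of $\Theta\cup\Hs$ and the literals listed in $\Gamma$:
\begin{itemize}
\item all ground instances of $\Pi$ over the variables of $\Pb$, with goal $g_\Theta$, and a fact for every instance of a scheme in $\Gamma$;
\item the fact $a_\lambda$ if $\lambda$ is listed in $\Gamma$ or belongs to $\Theta$, and the rule $h_\lambda\to a_\lambda$ if $\lambda\in\Hs$;
\item the rule $a_\lambda\to U_\lambda(p)$, where $p$ is the variable of $\lambda$ and $U_\lambda$ is the set of cells containing a value that satisfies $\lambda$;
\item the rule $a_\lambda\odot a_{\lambda'}\to g_\Theta$ whenever $\{\lambda,\lambda'\}$ has no model.
\end{itemize}
Finitely many pairwise intersecting intervals have a common point. So if some literals over $p$ are pairwise consistent, then every cell lying in all their sets $U_\lambda$ contains a value satisfying all of them. It follows that $\Delta_\Theta\cup\{h_\lambda\mid\lambda\in T\}$ derives $g_\Theta$ iff $\Gamma\cup\Theta\cup T$ has no model.

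If $\chi$ is a clause, let $j=1$ and let $\Theta_1$ consist of the negations of its literals. If $\chi=\lambda_1\odot\dots\odot\lambda_j$, let $\Theta_i=\{\neg\lambda_i\}$. Take copies of $\Delta_\varnothing,\Delta_{\Theta_1},\ldots,\Delta_{\Theta_j}$ that share only the variables $h_\lambda$. Add $\neg g_\varnothing$ and $g_{\Theta_1}\odot\dots\odot g_{\Theta_j}\to q$. This is a Horn compilation of $\Pb$. As $\Pi$ is fixed, it is computed in polynomial time.
\end{proof}

\section{Semidefinite Factorisations}\label{sec:rank}

A \emph{semidefinite factorisation of order $s$} of a matrix $M$ is a representation $M_{ij}=\Tr(A_iB_j)$ with positive semidefinite (psd) real $s\times s$ matrices $A_i$ and $B_j$. In Section~\ref{sec:lower}, a small compilation will give a small factorisation of $M-\varepsilon$ for a specific matrix $M$ and an unknown $\varepsilon>0$, subtracted from every entry. Here we show that no such factorisation exists.

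\begin{convention}\label{conv:fourier}
Fix $\kappa\in(0,1]$ and the constant $m=\lceil(2^{30}/\kappa)^{2/\kappa}\rceil$. Let $n$ and $k$ be positive integers with $\kappa n\leq k\leq n/5$, and put
\[
Z=\{\pm1\}^n,\qquad X=[m]^n,\qquad Y=(\{\pm1\}^m)^n.
\]
For $x\in X$ and $y\in Y$, let $y_x=(y_{1,x_1},\ldots,y_{n,x_n})\in Z$. Elements of $Z$ are multiplied coordinatewise, and $z^S=\prod_{j\in S}z_j$. Every function on $Z$ with values in a real vector space has a unique expansion $f(z)=\sum_S z^S\hat f(S)$. Its \emph{degree} is the largest $|S|$ with $\hat f(S)\neq0$. All expectations, and all inner products of functions, refer to the uniform distribution. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|R\|_a=(\Tr(R\tp R)^{a/2})^{1/a}$.

For a space $W$ of real functions on a subset of $Y$, let $W[j]$ be the span of the functions $y\mapsto(y_x)^Sw(y)$ with $x\in X$, $|S|\leq j$ and $w\in W$. Then
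\begin{equation}\label{eq:dim}
\dim W[j]\leq 2^nm^j\dim W.
\end{equation}
\end{convention}

The next definition describes a sum-of-squares pseudo-expectation under which $V$ appears to vanish, together with a quantitative form of its positivity.

\begin{definition}\label{def:functional}
Let $V\colon Z\to\mathbb R$, let $b\geq1$ be an integer, and put $d=(b+7)k$. A \emph{$(k,b)$-functional for $V$} is a linear functional $\pE$ on the real functions on $Z$, together with a linear map $\pi$ from functions of degree at most $k$ to functions of degree at most $bk$, such that:
\begin{itemize}
\item[(F1)] $\pE[1]=1$, and $|\pE[f]|\leq2^n\max|f|$ for all $f$;
\item[(F2)] $\pE[Vf']=0$ and $\pE[(f-\pi f)f']=0$ whenever $\deg f\leq k$ and $\deg f'\leq d$;
\item[(F3)] $(\pi f)(z)^2\leq2^n\,\pE[f^2]$ whenever $\deg f\leq k$ and $z\in Z$.
\end{itemize}
\end{definition}

Let $M_V$ be the matrix with rows $(x',x)\in X^2$, columns $(y',y)\in Y^2$, and entries $V(y'_{x'}\,y_x)$. It is a variant of the pattern matrix of \citet{She11}, with two pointers for each coordinate.

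\begin{theorem}\label{thm:rank}
Under Convention~\ref{conv:fourier}, suppose that $V$ has a $(k,b)$-functional. Then for every $\varepsilon>0$, the matrix $M_V-\varepsilon$ has no semidefinite factorisation of order at most $2^n$.
\end{theorem}

As $\varepsilon$ is arbitrary, the proof cannot afford any additive error. We use the pointers $x'$ to approximate a factorisation by low-degree squares with a small \emph{relative} error. We then use the pointers $x$ to handle exactly those terms that $\pE$ does not control. Both steps multiply by the top monomial and count dimensions. This device comes from \citet{Smo87} and from the rank method of \citet{Raz90} as used by \citet{PR17}.

\subsection{Square Roots of Conditional Expectations}

Our first lemma plays the role that low-degree approximation of factorisations plays in \citet{LRS15}. Its bound depends neither on $m$ nor on the order of the matrices, and $\theta$ may be close to $1$.

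\begin{lemma}\label{lem:roots}
Let $1<\theta\leq2$, and let $B$ map $Y$ to psd matrices of a fixed order. For each $x\in X$, there are matrices $R_x(z)$, $z\in Z$, of a common shape such that $R_x(z)\tp R_x(z)=\E[B(y)\mid y_x=z]$ and
\[
\sum_{x\in X}\big\|\hat R_x([n])\big\|_{2\theta}^{2\theta}\leq(\theta-1)^{-n}\,\E\Tr B^\theta .
\]
\end{lemma}
\begin{proof}
Call $C$ a \emph{defect} of a pair $(A_+,A_-)$ of psd matrices if there are matrices $P_+$ and $P_-$ of the same shape with $P_\pm\tp P_\pm=A_\pm$ and $C=\frac14(P_+-P_-)\tp(P_+-P_-)$. By stacking scaled witnesses on top of each other, we see that an average of defects of several pairs is a defect of the average pair.

\emph{One pair.} Let $A=\frac12(A_++A_-)$. We claim that the defect $C=\frac14(A_+^{1/2}-A_-^{1/2})^2$ satisfies
\begin{equation}\label{eq:pair}
(\theta-1)\Tr C^\theta\leq\tfrac12\Tr A_+^\theta+\tfrac12\Tr A_-^\theta-\Tr A^\theta .
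\end{equation}
For reals $\alpha,\beta\geq0$, we have
\[
(\theta-1)(\alpha^{\theta/2}-\beta^{\theta/2})^2\leq\alpha^\theta-\beta^\theta-\theta\beta^{\theta-1}(\alpha-\beta).
\]
Indeed, the right side minus the left side equals $(2-\theta)\alpha^\theta+2(\theta-1)(\alpha\beta)^{\theta/2}-\theta\alpha\beta^{\theta-1}$, which is nonnegative by the weighted AM--GM inequality. Choose orthonormal eigenbases of $A_\pm$ and $A$. Apply the scalar inequality to each pair of eigenvalues, multiply by the squared inner product of the two eigenvectors, and sum. This gives
\begin{equation}\label{eq:klein}
(\theta-1)\big\|A_\pm^{\theta/2}-A^{\theta/2}\big\|_2^2\leq\Tr A_\pm^\theta-\Tr A^\theta-\theta\Tr\big(A^{\theta-1}(A_\pm-A)\big).
\end{equation}
The inequality of Birman, Koplienko and Solomyak \citep[see][]{And88} states that for psd $K,K'$ and $0<a\leq1$, every unitarily invariant norm of $K^a-K'^a$ is at most that of $((K-K')^2)^{a/2}$. We use convexity and then this inequality with $a=1/\theta$:
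\[
\Tr C^\theta=\Big\|\tfrac12\big(A_+^{1/2}-A_-^{1/2}\big)\Big\|_{2\theta}^{2\theta}
\leq\tfrac12\sum_\pm\big\|A_\pm^{1/2}-A^{1/2}\big\|_{2\theta}^{2\theta}
\leq\tfrac12\sum_\pm\big\|A_\pm^{\theta/2}-A^{\theta/2}\big\|_2^2 .
\]
Averaging \eqref{eq:klein} over the two signs cancels its last term and proves \eqref{eq:pair}.

\emph{One block.} Let $B$ be defined on $\{\pm1\}^m$, and put $B_i=\E[B\mid y_1,\ldots,y_i]$. For fixed $y_1,\ldots,y_{i-1}$, the two values of $B_i$ have mean $B_{i-1}$. Apply \eqref{eq:pair} to them and average the defects over $y_1,\ldots,y_{i-1}$. The result is a defect $C_i$ of the pair $\E[B\mid y_i=\pm1]$. Since $C\mapsto\Tr C^\theta$ is convex, $(\theta-1)\Tr C_i^\theta\leq\E\Tr B_i^\theta-\E\Tr B_{i-1}^\theta$. Hence,
\begin{equation}\label{eq:block}
\sum_{i=1}^m\Tr C_i^\theta\leq(\theta-1)^{-1}\,\E\Tr B^\theta .
\end{equation}

\emph{Induction on the number of blocks.} With no blocks, take $R=B^{1/2}$. Otherwise, write $\bar y$, $\bar x$ and $\bar z$ for the parts of $y$, $x$ and $z$ outside the first block. For each $\bar y$, apply \eqref{eq:block} to the first block and obtain defects $C_i(\bar y)$. For each $i$, apply the induction hypothesis to the function $C_i$ and obtain matrices $R'_{i,\bar x}(\bar z)$.

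The matrix $\E[C_i(\bar y)\mid\bar y_{\bar x}=\bar z]$ is a defect of the pair $\E[B\mid y_{1,i}=\pm1,\ \bar y_{\bar x}=\bar z]$. Let $P_\pm$ witness this. Pad all matrices with zero rows to a common shape. The columns of $\frac12(P_+-P_-)$ and of $R'_{i,\bar x}(\bar z)$ have the same Gram matrix. So some orthogonal matrix $O$ satisfies $\frac12O(P_+-P_-)=R'_{i,\bar x}(\bar z)$. Set $R_{(i,\bar x)}(\pm1,\bar z)=OP_\pm$. These matrices have the required Gram matrices, and the top coefficient of $R_{(i,\bar x)}$ equals that of $R'_{i,\bar x}$. Summing the induction hypothesis over $i$ and using \eqref{eq:block} gives the bound.
\end{proof}

\subsection{Approximation with Relative Error}

The next lemma is a form of the normalisation of \citet{For02}. It is proved in the appendix.

\begin{lemma}\label{lem:weight}
Let $\mathcal F$ be a space of real functions on a finite nonempty set, and let $D\geq\max(1,\dim\mathcal F)$ be an integer. There is a function $g\geq0$, not identically zero, such that $\max(gF)^2\leq D\,\E[(gF)^2]$ for all $F\in\mathcal F$.
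\end{lemma}

We obtain a relative error on a space $W$ by applying Lemma~\ref{lem:roots} to the far larger space $W[n-k]$.

\begin{lemma}\label{lem:relative}
Let $W$ be a space of functions on $Y$ with $1\in W$ and $\dim W\leq5^n$. There is a function $g\neq0$ on $Y$ such that the following holds for at least half of all $x\in X$. There are a Euclidean space $\Hc$, linear maps $Q(z)\colon W\to\Hc$ of degree at most $k$ in $z$, and symmetric operators $G(z)$ on $\Hc$ with $\|G(z)-I\|\leq8^{-n}$, such that
\[
\E[(gw)^2\mid y_x=z]=\langle Q(z)w,\,G(z)Q(z)w\rangle\qquad\text{for all }w\in W,\ z\in Z.
\]
\end{lemma}
\begin{proof}
Take $g$ from Lemma~\ref{lem:weight} for $W[n-k]$ and $D=10^nm^{n-k}$. Let $\varphi(y)$ list the values at $y$ of an orthonormal basis of $gW[n-k]$. Then $|\varphi(y)|^2\leq D$. Apply Lemma~\ref{lem:roots} to $B=\varphi\varphi\tp$ and $\theta=1+\kappa/2$. As $k\geq\kappa n$, we have $\Tr B^\theta\leq D^\theta\leq100^nm^{n-\kappa n/2}$. Therefore,
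\[
\E_x\big\|\hat R_x([n])\big\|^{2\theta}\leq\big(200\,m^{-\kappa/2}/\kappa\big)^n\leq2^{-22n}.
\]
Since $2\theta\leq3$, Markov's inequality gives $\|\hat R_x([n])\|\leq\eta:=2^{-7n}$ for at least half of all $x$. Fix such an $x$. For $F\in W[n-k]$, write $R(z)F$ for the result of applying $R_x(z)$ to the coordinate vector of $gF$, and let $\Hc$ be the target space. Then
\begin{equation}\label{eq:R}
|R(z)F|^2=\E[(gF)^2\mid y_x=z],\qquad
\big|\E_z\,z^{[n]}R(z)F\big|^2\leq\eta^2\,\E_z|R(z)F|^2 .
\end{equation}

Let $\mathcal Z$ be the space of all functions $Z\to\Hc$ of the form
\[
\Phi(z)=\sum_{|S|>k}z^SR(z)w_S,\qquad w_S\in W.
\]
Given such a $\Phi$, put $F(y)=\sum_{|S|>k}(y_x)^{[n]\setminus S}w_S(y)$, so that $F\in W[n-k]$. For fixed $z$, the function $F-z^{[n]}\sum_{|S|>k}z^Sw_S$ vanishes wherever $y_x=z$. By the first part of \eqref{eq:R}, $R(z)$ maps it to zero, that is, $R(z)F=z^{[n]}\Phi(z)$. The second part of \eqref{eq:R} now yields
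\begin{equation}\label{eq:Z}
|\E_z\Phi(z)|^2\leq\eta^2\,\E_z|\Phi(z)|^2\qquad\text{for all }\Phi\in\mathcal Z.
\end{equation}

For $\xi\in\Hc$, let $z\mapsto P(z)\xi$ be the orthogonal projection of the constant function $\xi$ onto $\mathcal Z$. We have $\E_z|P(z)\xi|^2=\langle\xi,\E_zP(z)\xi\rangle$, so \eqref{eq:Z} gives $\E_z|P(z)\xi|^2\leq\eta^2|\xi|^2$. Thus, $\|P(z)\|\leq2^{n/2}\eta\leq2^{-6n}$ for every $z$. Define
\[
Q(z)w=(I-P(z))\tp R(z)w,\qquad G(z)=\big((I-P(z))\tp(I-P(z))\big)^{-1}.
\]
Then $\langle Q(z)w,G(z)Q(z)w\rangle=|R(z)w|^2$ and $\|G(z)-I\|\leq3\cdot2^{-6n}\leq8^{-n}$. Finally, for $|S|>k$,
\[
\langle\xi,\hat Q(S)w\rangle=\E_z\big\langle\xi-P(z)\xi,\ z^SR(z)w\big\rangle=0,
\]
because the second argument lies in $\mathcal Z$ and the first is orthogonal to $\mathcal Z$. So $Q$ has degree at most $k$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
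Suppose that $V(y'_{x'}y_x)-\varepsilon=\Tr\big(A(x',x)B(y',y)\big)$ with psd matrices of order $s\leq2^n$. Put $\rho=1+s^2\leq5^n$. For $c\in\mathbb R^\rho$, let $w_c(y',y)$ be the linear combination, with coefficients $c$, of the constant $1$ and the entries of $B(y',y)^{1/2}$. Recall that $\Tr(AB)$ is the sum of the squared entries of $A^{1/2}B^{1/2}$. Hence, for each row $(x',x)$, there are vectors $c_0,\ldots,c_{s^2}$ with
\begin{equation}\label{eq:sos}
V(y'_{x'}y_x)=\sum_lw_{c_l}(y',y)^2\qquad\text{for all }y',y .
\end{equation}
Here $c_0$ is the same for all rows, and $w_{c_0}=\sqrt\varepsilon$.

\emph{Step 1: fixing $x'$.} Call $y$ \emph{balanced} if each of its blocks has at least $m/4$ entries of each sign. By Chebyshev's inequality, at least a fraction $2^{-n}$ of $Y$ is balanced. For each balanced $y$, apply Lemma~\ref{lem:relative} to the space $\{w_c(\cdot,y)\mid c\in\mathbb R^\rho\}$, and let $g_y$ be the resulting function of $y'$. By averaging, there is one $x'$ for which the conclusion of that lemma holds for all $y$ in a set $Y_0$ of balanced points with $|Y_0|\geq2^{-n-1}|Y|$. Fix this $x'$.

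For $y\in Y_0$, we obtain $Q_y$ and $G_y$, and we let $Q_y(u)$ act on coefficient vectors $c$. From now on, $Q_y$ and $G_y$ depend only on $y$, and the vectors $c_l$ depend only on $x$. Put $t_y(u)=\E[g_y(y')^2\mid y'_{x'}=u]$. For given $x$ and $y$, put
\[
q_l(z)=Q_y(zy_x)c_l=\sum_{|S|\leq k}z^S(y_x)^S\,\hat Q_y(S)c_l .
\]
Multiply \eqref{eq:sos} by $g_y(y')^2$ and average over all $y'$ with $y'_{x'}=zy_x$. This gives
\begin{equation}\label{eq:fibre}
V(z)\,t_y(zy_x)=\sum_l\big\langle q_l(z),\,G_y(zy_x)q_l(z)\big\rangle\qquad\text{for all }z\in Z.
\end{equation}

\emph{Step 2: two comparable functions.} Let $\pE$ and $\pi$ act on the variable $z$, with $\pi$ applied to each coordinate of a vector. For $x\in X$, define two functions on $Y_0$:
\[
a_x(y)=\sum_l\pE\big[|q_l(z)|^2\big],\qquad
f_x(y)=\sum_l\pE\big[\langle(\pi q_l)(z),\,G_y(zy_x)(\pi q_l)(z)\rangle\big].
\]
By (F3), every term of $a_x$ is nonnegative, and $|(\pi q_l)(z)|^2\leq2^n\pE[|q_l|^2]$. By (F2) with $f'=f+\pi f$, we have $\pE[|\pi q_l|^2]=\pE[|q_l|^2]$. So (F1) gives $|f_x-a_x|\leq2^n\cdot8^{-n}\cdot2^na_x$, and thus
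\begin{equation}\label{eq:compare}
0\leq\tfrac12a_x\leq f_x\leq2a_x .
\end{equation}

Moreover, for each $y\in Y_0$,
\begin{equation}\label{eq:positive}
a_x(y)>0\quad\text{for at least }(m/4)^n\text{ values of }x.
\end{equation}
To see this, average $\pE[|Q_y(zu)c_0|^2]$ over $u\in Z$. As $\pE[1]=1$, the result is $\E_u|Q_y(u)c_0|^2$. It is positive because $\E_u\langle Q_y(u)c_0,G_y(u)Q_y(u)c_0\rangle=\varepsilon\,\E[g_y^2]>0$. Choose $u$ with $\pE[|Q_y(zu)c_0|^2]>0$. Then $a_x(y)>0$ whenever $y_x=u$. Since $y$ is balanced, there are at least $(m/4)^n$ such $x$. Note that only the sign of $\varepsilon$ matters here.

\emph{Step 3: $a_x$ has low degree, and $f_x$ has only terms of high degree.} Let $\Wc$ be spanned by the following functions of $y\in Y_0$, where $S,S',J\subseteq[n]$ and $c,c'\in\mathbb R^\rho$:
\[
\langle\hat Q_y(S)c,\hat Q_y(S')c'\rangle,\qquad
\langle\hat Q_y(S)c,\hat G_y(J)\hat Q_y(S')c'\rangle,\qquad
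\hat t_y(J).
\]
The space $\Wc$ does not depend on $x$, and $\dim\Wc\leq100^n+200^n+2^n\leq2^{9n}$. By \eqref{eq:dim}, $\dim\Wc[j]\leq2^{10n}m^j$. Expanding $q_l$ in the definition of $a_x$ shows that $a_x\in\Wc[2k]$.

For $f_x$, apply $\pE$ to \eqref{eq:fibre}, add its left side to $f_x$ and subtract its right side. Then expand $q_l$, $G_y$ and $t_y$. With $\Delta_{S,S'}=\pi(z^S)\pi(z^{S'})-z^Sz^{S'}$, we get
\begin{align*}
f_x(y)={}&\sum_J\pE[Vz^J]\,(y_x)^J\,\hat t_y(J)\\
&+\sum_l\sum_{|S|,|S'|\leq k}\sum_J\pE[\Delta_{S,S'}z^J]\,(y_x)^{S\triangle S'\triangle J}\,
\big\langle\hat Q_y(S)c_l,\hat G_y(J)\hat Q_y(S')c_l\big\rangle .
\end{align*}
Observe that $\Delta_{S,S'}=(\pi(z^S)-z^S)\pi(z^{S'})+z^S(\pi(z^{S'})-z^{S'})$. By (F2), all terms with $|J|\leq d-bk=7k$ vanish in both sums. In each remaining term, the monomial in $y_x$ has degree greater than $5k$. Consequently,
\begin{equation}\label{eq:high}
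e_xf_x\in\Wc[n-5k],\qquad\text{where }e_x(y)=(y_x)^{[n]} .
\end{equation}

\emph{Step 4: counting dimensions.} Take $g$ from Lemma~\ref{lem:weight} for the space $\Wc[2k]$ on $Y_0$ and $D=2^{10n}m^{2k}$. Extend $g$, $a_x$, $f_x$ and the members of $\Wc$ by zero to $Y$. Let $\Pi$ be the orthogonal projection onto $g\Wc[n-5k]$ in the space of all functions on $Y$.

Apply \eqref{eq:positive} at a point where $g>0$. It shows that $\alpha_x:=\max(ga_x)$ is positive for at least $(m/4)^n$ values of $x$. For each of them,
\[
\alpha_x^2\leq D\,\E_{Y_0}[(ga_x)^2]\leq D\alpha_x\,\E_{Y_0}[ga_x].
\]
Together with \eqref{eq:compare}, this gives
\[
\langle e_x,\,ge_xf_x\rangle=\E_Y[gf_x]\geq2^{-n-2}\alpha_x/D,\qquad\max|ge_xf_x|\leq2\alpha_x .
\]
By \eqref{eq:high}, $ge_xf_x$ lies in the range of $\Pi$. Hence, $|\Pi e_x|\geq2^{-n-3}/D\geq2^{-4n}/D$. The functions $e_x$ are distinct monomials and therefore orthonormal on $Y$. So $\sum_x|\Pi e_x|^2$ is at most the rank of $\Pi$, and
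\[
(m/4)^n\cdot2^{-8n}\cdot2^{-20n}m^{-4k}\leq2^{10n}m^{n-5k}.
\]
This says that $m^k\leq2^{40n}$. But $m^k\geq m^{\kappa n}\geq2^{60n}$ by the choice of $m$, a contradiction.
\end{proof}

\section{Abduction in Languages of Unbounded Width}\label{sec:lower}

\subsection{Linear Equations}\label{ssec:equations}

Fix a prime $r$ and put $b=\lceil\log_2r\rceil$. Fix maps $\enc\colon\Zr\to\{\pm1\}^b$ and $\dec\colon\{\pm1\}^b\to\Zr$ such that $\dec\circ\enc$ is the identity. We apply them to tuples blockwise.

There is $\gamma\in(0,1]$ such that, for every large even $t$, one can construct in polynomial time a $3$-regular graph $(U,E)$ on $t$ vertices in which every set of $j\leq t/2$ vertices is left by at least $\gamma j$ edges \citep[e.g.,][]{Alon21}. Orient the edges and choose a vertex $u_0$. Let $\beta_{u_0}=1$, and $\beta_u=0$ for $u\neq u_0$. For $\zeta\in\Zr^E$, consider the equations
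\begin{equation}\label{eq:tseitin}
\sum_{e\text{ enters }u}\zeta_e-\sum_{e\text{ leaves }u}\zeta_e=\beta_u\qquad(u\in U).
\end{equation}
These are Tseitin equations modulo $r$ \citep[cf.][]{BGIP01}. Their sum is $0=1$. Put
\[
n=b|E|=\frac{3bt}2,\qquad k=\Big\lfloor\frac{\gamma t}{8(b+7)}\Big\rfloor,\qquad\kappa=\frac{\gamma}{24b(b+7)}.
\]
For large $t$, we have $\kappa n\leq k\leq n/5$. The number $m$ of Convention~\ref{conv:fourier} does not depend on $t$. For $z\in Z$, let $V(z)$ be the number of equations \eqref{eq:tseitin} violated by $\dec(z)$.

The next lemma uses the pseudo-expectation of \citet{Gri01} and \citet{Sch08}. The appendix verifies the properties that we need.

\begin{lemma}\label{lem:functional}
For all large even $t$, the function $V$ has a $(k,b)$-functional.
\end{lemma}

We now make constantly many copies of each unknown. Let $\mathcal I=([m]^2)^b$. Take unknowns $\zeta_{e,i}$ for $e\in E$ and $i\in\mathcal I$, and one further unknown $o$. For every vertex $u$ and every choice of indices $i_e\in\mathcal I$ for the three edges at $u$, the system $\Sigma_t$ contains the homogeneous equation
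\[
\sum_{e\text{ enters }u}\zeta_{e,i_e}-\sum_{e\text{ leaves }u}\zeta_{e,i_e}-\beta_uo=0 .
\]
Thus, $|\Sigma_t|=m^{6b}t=O(t)$. Call $T\subseteq\Sigma_t$ \emph{forcing} if its equations imply $o=0$ over $\Zr$.

Identify $[n]$ with $E\times[b]$. A row $\mathbf x=(x',x)$ of $M_V$ is then a choice of one index $i_e$ for every edge. Let $T_{\mathbf x}$ consist of the $t$ equations that use these indices. Adding them up shows that $T_{\mathbf x}$ is forcing.

A column $\mathbf y=(y',y)$ defines an assignment: $o=1$ and, for $i=((i'_1,i_1),\ldots,(i'_b,i_b))$,
\[
\zeta_{e,i}=\dec\big((y'_{(e,j),i'_j}\,y_{(e,j),i_j})_{j\in[b]}\big).
\]
Let $T^{\mathbf y}$ consist of the equations that this assignment satisfies. It is not forcing. By construction,
\begin{equation}\label{eq:difference}
|T_{\mathbf x}\setminus T^{\mathbf y}|=M_V(\mathbf x,\mathbf y).
\end{equation}

The passage from a compilation to a factorisation is a semidefinite version of the argument of \citet{Hru20} for linear programs.

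\begin{proposition}\label{prop:forcing}
Let $t$ be large. Suppose that a semidefinite problem of size $s$ has $\Sigma_t$ as its set of hypotheses and the forcing sets as its solutions. Then $3s^2>2^n$. In particular, $s=2^{\Omega(t)}$.
\end{proposition}
\begin{proof}
The whole set $\Sigma_t$ is a solution, so every set of hypotheses is consistent with $L_0$. As $T^{\mathbf y}$ is not a solution, there are a failure case $i(\mathbf y)$ and a point $p_{\mathbf y}$ satisfying $L_0$, $L^{i(\mathbf y)}$ and all $L_h$ with $h\in T^{\mathbf y}$. Choose $R>0$ such that $\Tr L(p_{\mathbf y})\leq R$ and $L(p_{\mathbf y})+RI\succeq0$ for all LMIs $L$ of the problem and all $\mathbf y$. Append the diagonal entry $R-\Tr L$ to each $L$. All the stated properties of the points $p_{\mathbf y}$ persist, and infeasible systems remain infeasible. Each $L$ now has constant trace $R$, and the total order is at most $2s$.

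Fix a row $\mathbf x$ and a failure case $i$. Let $\mathcal L(p)$ be the block-diagonal matrix formed by $L_0$, $L^i$ and all $L_h$ with $h\in T_{\mathbf x}$. It has a constant trace $\tau>0$. Since $T_{\mathbf x}$ is a solution, the affine space of all $\mathcal L(p)$ misses the compact convex set of psd matrices of trace $\tau$. By strict separation, there is a symmetric $A$ such that $\Tr(A\mathcal L(p))$ is a constant smaller than $\tau\lambda_{\min}(A)$. Subtract $\lambda_{\min}(A)I$ from $A$ and rescale. The diagonal blocks of the resulting matrix are psd and satisfy
\[
\Tr(A_0L_0(p))+\Tr(A^iL^i(p))+\sum_{h\in T_{\mathbf x}}\Tr(A_hL_h(p))=-1\qquad\text{for all }p.
\]
These blocks depend only on $\mathbf x$ and $i$. Choose $\varepsilon>0$ such that $\varepsilon R\Tr A_h\leq1$ for all $\mathbf x$, $i$ and $h$. Let $\nu_h(\mathbf y)$ be $0$ if $h\in T^{\mathbf y}$, and $1$ otherwise. For every $\mathbf y$ with $i(\mathbf y)=i$, we obtain
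\begin{align*}
|T_{\mathbf x}\setminus T^{\mathbf y}|-\varepsilon={}&\varepsilon\Tr(A_0L_0(p_{\mathbf y}))+\varepsilon\Tr(A^iL^i(p_{\mathbf y}))\\
&+\sum_{h\in T_{\mathbf x}}\varepsilon\Tr\big(A_h(L_h(p_{\mathbf y})+\nu_h(\mathbf y)RI)\big)
+\sum_{h\in T_{\mathbf x}}(1-\varepsilon R\Tr A_h)\,\nu_h(\mathbf y).
\end{align*}
Each term pairs a psd matrix depending on $\mathbf x$ with one depending on $\mathbf y$. Taking the row factors to be zero for $h\notin T_{\mathbf x}$, we get a factorisation of order at most $3s$ on the columns with $i(\mathbf y)=i$. Take the direct sum over the at most $s$ failure cases, letting each column factor be zero outside its own case. By \eqref{eq:difference}, this is a factorisation of $M_V-\varepsilon$ of order at most $3s^2$. Lemma~\ref{lem:functional} and Theorem~\ref{thm:rank} complete the proof.
\end{proof}

\subsection{The Dichotomy}

A relation is \emph{pp-definable} in a structure if it is defined by an existentially quantified conjunction of atomic formulas. We say that a finite structure \emph{defines addition} if there are a prime $r$, a nonzero finite vector space $\mathbb G$ over $\Zr$, a set $C$ of elements and a surjection $\mu\colon C\to\mathbb G$ such that
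\[
\mathsf{Add}=\{(c,c',c'')\in C^3\mid\mu(c)+\mu(c')=\mu(c'')\}
\]
is pp-definable. We use the characterisation of bounded width in the following known form.

\begin{proposition}[\citealp{BK14,Val09,Sze92}]\label{prop:BK}
Let $\A$ be a finite structure with finitely many relations, including all singletons. If $\A$ does not have bounded width, then it defines addition.
\end{proposition}

In detail, the polymorphism algebra of $\A$ is idempotent. By the theorem of Barto and Kozik, its variety admits the unary or the affine type. By \citet[Proposition~3.1]{Val09}, some quotient of a subalgebra is then strictly simple and of one of these types. By Szendrei's classification, this quotient is term equivalent to a two-element set, or its operations are idempotent affine operations of an elementary abelian group. In both cases, they preserve the graph of addition (of $\mathbb Z_2$ in the first case). The preimage of this graph is preserved by all polymorphisms and is therefore pp-definable \citep{Gei68}.

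\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
By Proposition~\ref{prop:BK}, $\A_\Lambda$ defines addition, and this is all that we use. No two coordinates of $\mathsf{Add}$ are always equal, so equalities can be removed from its definition by substitution. Each unary relation of $\A_\Lambda$ is expressed by at most two interval literals. Thus, a fixed list of scheme instances and interval literals, with auxiliary variables, expresses that the cells of three given variables form a triple in $\mathsf{Add}$.

Take $\Sigma_t$ for the prime $r$, and regard its unknowns as propositional variables. For each equation $h\in\Sigma_t$, introduce a variable $s_h$. Express that the image of $s_h$ under $\mu$ equals the left side of $h$, evaluated in $\mathbb G$ on the images of the unknowns. Constantly many copies of $\mathsf{Add}$ suffice for this, because $\mathsf{Add}(p,p,p)$ defines zero and one further copy adds or subtracts a term. Let $\Gamma$ be the union of these definitions, each with its own auxiliary variables.

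Choose cells $c_0,c_1\in C$ with $\mu(c_0)=0$ and $\mu(c_1)\neq0$. For each $h$, let $\Hs$ contain two literals whose conjunction says that the value of $s_h$ lies in $c_0$. Let $\chi$ be the interval clause saying that the value of $o$ does not lie in $c_1$. The $\Lambda$-problem $\Pb_t=\langle\Gamma,\chi,\Hs\rangle$ has size $O(t)$.

The zero assignment shows that $\Gamma\cup\Hs$ has a model. Now let $T\subseteq\Sigma_t$, and assume both hypotheses for each $h\in T$. Then $\chi$ fails in some model iff $T$ has a solution over $\mathbb G$ with $o=\mu(c_1)$. This holds iff $T$ has a solution over $\Zr$ with $o=1$: in one direction, apply a linear map sending $\mu(c_1)$ to $1$; in the other, multiply by $\mu(c_1)$. So these hypotheses solve $\Pb_t$ iff $T$ is forcing.

Given a semidefinite compilation of $\Pb_t$, merge the two LMIs belonging to each $h$ into one. This preserves the size, which is therefore $2^{\Omega(t)}$ by Proposition~\ref{prop:forcing}. For every large $N$, we can choose an even $t=\Omega(N)$ such that $\Pb_t$ has size at most $N$.
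\end{proof}

The two bounds also show that bounded width and defining addition exclude each other. As pp-definability over a finite structure is decidable, one can decide on which side a given language lies.

\subsection{Consequences}

First, consider classical abduction. We turn a finite set of Boolean relations into an interval language by writing each relation in conjunctive normal form and reading $p$ as $p\geq\frac12$ and $\neg p$ as $p<\frac12$.

\begin{corollary}
Such a language falls under Item~1 of Theorem~\ref{thm:main} if its relations are all Horn, all dual Horn, or all definable by clauses with at most two literals. In every other case, including $\Lambda_{\mathsf{par}}$, it falls under Item~2.
\end{corollary}
\begin{proof}
In the three listed cases, the cell structure is preserved by the minimum, the maximum and the median, respectively. In all other cases, the relations together with the constants pp-define addition modulo $2$ \citep{Sch78}, so the cell structure defines addition.
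\end{proof}

Second, we can go beyond interval clauses. Every rational linear inequality on $[0,1]^j$ defines the set of models of some $\Luk$-formula. Conversely, the models of a formula without interval literals form a finite union of rational polytopes \citep{McN51}. If this union is convex, the formula can be replaced by linear inequalities. No other such formula can be added to the linear fragment at subexponential cost.

\begin{corollary}
Let $\phi$ be an $\Luk$-formula without interval literals whose set of models is not convex. For all large $N$, there is a problem of size at most $N$, with a theory consisting of linear inequalities and instances of $\phi$ and with an interval literal as its observation, all of whose semidefinite compilations have size $2^{\Omega(N)}$.
\end{corollary}
\begin{proof}
The set of models is closed and its rational points are dense in it. So some segment between two rational models leaves the set. The segment meets the set in finitely many closed segments with rational endpoints. Hence, there are distinct rational models $a$ and $a'$ with no model strictly between them. With fresh variables $\bar p$, the constraints $\phi(\bar p)$ and $\bar p=a+q(a'-a)$ say precisely that $q\in\{0,1\}$. On such variables, four simple clauses define addition modulo $2$. Construct $\Gamma$ from $\Sigma_t$ as above, with hypotheses $s_h\leq0$ and observation $o\leq0$, and apply Proposition~\ref{prop:forcing}.
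\end{proof}

Finally, we state the bound in the language of monotone complexity.

\begin{corollary}\label{cor:monotone}
Let $r=2$ and $N=|\Sigma_t|$. The monotone Boolean function of $N$ variables that recognises forcing sets is computable in polynomial time, and its monotone circuits have size $2^{\Omega(N)}$. Moreover, for every $\varepsilon\in(0,1]$, the matrix with entries $|T\setminus T'|-\varepsilon$, where $T$ is forcing and $T'$ is not, has psd rank and nonnegative rank $2^{\Omega(N)}$. The implied constant does not depend on $\varepsilon$.
\end{corollary}
\begin{proof}
Gaussian elimination computes the function. A monotone circuit with $s$ binary gates gives a Horn problem of size $O(s+N)$, with one rule for each conjunction and two for each disjunction. Now apply Propositions~\ref{prop:targets} and~\ref{prop:forcing}. The rank bound follows from \eqref{eq:difference}, Lemma~\ref{lem:functional} and Theorem~\ref{thm:rank}, since a nonnegative factorisation is a semidefinite one with diagonal factors.
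\end{proof}

The minimum of this nonnegative rank over $\varepsilon$ is the quantity that governs monotone separation complexity and weak monotone linear programming gates \citep{Hru20,OP19}. Corollary~\ref{cor:monotone} thus supplies an explicit function of the kind sought there, with an exponent of the largest possible order.

\section{Conclusion and Discussion}\label{sec:conclusion}

\citet{IK25} found that simple clause abduction and Horn abduction have the same complexity. Theorem~\ref{thm:main} shows that they also absorb the same interval languages, namely those of bounded width. For every other interval language, even semidefinite constraints with arbitrary real coefficients need size $2^{\Theta(N)}$.

Some questions remain. Our constant $c$ is extremely small because $m$ is large, so the lower bound says nothing about problems of practical size. It would be useful to know its true value for $\Lambda_{\mathsf{par}}$. On the other side of the dichotomy, we do not know whether truth degrees can lower the degree of the polynomial in Item~1.

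Our compilations preserve \emph{all} solutions. The proof uses this to conclude that all sets of hypotheses are consistent in the target. It does not apply to translations that keep only the minimal solutions and may make larger sets inconsistent.

Lastly, we have treated interval languages and the extensions of the full linear fragment by formulas without interval literals. Arbitrary finite sets of $\Luk$-formulas have no finite cell structure, and we leave their compilability open.

\appendix

\section{Proofs of Section~\ref{sec:rank}}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Let $\Omega$ be the underlying set, and choose $\varphi\colon\Omega\to\mathbb R^D$ whose coordinates span $\mathcal F$. For a probability vector $w$ on $\Omega$ and $y\in\Omega$, put
\[
K_y(w)=D\,\E_{y'}\big[w(y')\varphi(y')\varphi(y')\tp\big]-w(y)\varphi(y)\varphi(y)\tp .
\]
If all $K_y(w)$ are psd for some $w$, then $g=\sqrt w$ is as required.

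Otherwise, the compact convex set of tuples $(K_y(w))_y$ misses the closed cone of tuples of psd matrices. By separation, there are psd matrices $M_y$ with $\sum_y\Tr(M_yK_y(w))<0$ for all $w$. Let $M=\E_yM_y$. Taking $w$ concentrated at $y$ gives
\[
\varphi(y)\tp M_y\varphi(y)>D\,\varphi(y)\tp M\varphi(y)\qquad\text{for every }y.
\]
These strict inequalities survive adding a small positive multiple of $I$ to all $M_y$, so we may assume that $M$ is invertible. Then each psd matrix $M^{-1/2}M_yM^{-1/2}$ has an eigenvalue, and hence a trace, greater than $D$. But the average of these matrices is $I$, whose trace is $D$. This is a contradiction.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:functional}]
We first work with complex functions on $\Zr^E$. Let $\omega$ be a primitive $r$-th root of unity. For $a\in\Zr^E$, let $\psi_a(\zeta)=\omega^{a\cdot\zeta}$, and let $|a|$ be the number of nonzero entries of $a$. A function has degree at most $j$ if it is a combination of the $\psi_a$ with $|a|\leq j$. Call $a$ \emph{short} if $|a|\leq\gamma t/4$. Note that $d=(b+7)k$ satisfies $2d\leq\gamma t/4$, and that $d\geq3$ for large $t$.

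For $\sigma\in\Zr^U$, the \emph{coboundary} $\delta\sigma$ assigns to each edge the value of $\sigma$ at its head minus the value at its tail. Every short coboundary equals $\delta\sigma$ for exactly one $\sigma$ with $|\sigma|\leq t/4$. Indeed, if each value of $\sigma$ were taken at most $t/2$ times, expansion would give $|\delta\sigma|\geq\gamma t/2$. So, after adding a constant, $\sigma$ is zero on more than half of the vertices, and then $\gamma|\sigma|\leq|\delta\sigma|$. Uniqueness holds because the graph is connected, so that $\delta\sigma$ determines $\sigma$ up to a constant.

Define a linear functional $L$ as follows. If $a$ is a short coboundary and $\sigma$ is as above, put $L(\psi_a)=\omega^{\sigma(u_0)}$. For all other $a$, put $L(\psi_a)=0$. Then $L(1)=1$, $L(\bar f)=\overline{L(f)}$, and $|L(f)|\leq r^{|E|}\max|f|\leq2^n\max|f|$. Furthermore,
\begin{equation}\label{eq:mult}
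L(\psi_{a+a'})=L(\psi_a)L(\psi_{a'})\quad\text{if $a$ is a coboundary and $a$, $a'$, $a+a'$ are short.}
\end{equation}
If $a'$ is not a coboundary, both sides are zero. Otherwise, let $\sigma$, $\sigma'$ and $\sigma''$ belong to $a$, $a'$ and $a+a'$. Then $\sigma+\sigma'-\sigma''$ is constant and has at most $3t/4$ nonzero entries, so it is zero.

Let $\mathbf 1_u$ be the indicator vector of a vertex $u$. The function that is $1$ where the equation at $u$ holds, and $0$ elsewhere, is $\frac1r\sum_{c\in\Zr}\omega^{-c\beta_u}\psi_{\delta(c\mathbf 1_u)}$. We have $L(\psi_{\delta(c\mathbf 1_u)})=\omega^{c\beta_u}$. By \eqref{eq:mult}, multiplication by this function does not change $L(f')$ when $\deg f'\leq d$. Hence,
\begin{equation}\label{eq:LV}
L\big((V\circ\enc)f'\big)=0\qquad\text{if }\deg f'\leq d.
\end{equation}

Divide the vectors $a$ with $|a|\leq k$ into classes modulo coboundaries. Choose one representative in each class, and let $a^*$ be the representative of $a$. Define a linear map on functions of degree at most $k$ by $\pi_0\psi_a=L(\psi_{a-a^*})\psi_{a^*}$. For $|a'|\leq d$, we may apply \eqref{eq:mult} to $a-a^*$ and $a^*+a'$. This gives
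\begin{equation}\label{eq:Lpi}
L\big((f-\pi_0f)f'\big)=0\qquad\text{if }\deg f\leq k\text{ and }\deg f'\leq d.
\end{equation}
Using \eqref{eq:Lpi} and its complex conjugate, we get $L(|f|^2)=L(|\pi_0f|^2)$. Distinct representatives do not differ by a coboundary, so this number is the sum of the squared moduli of the coefficients of $\pi_0f$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Lpos}
|(\pi_0f)(\zeta)|^2\leq2^nL(|f|^2)\qquad\text{for all }\zeta .
\end{equation}

Finally, for real functions $f$ on $Z$, put
\[
\pE[f]=L(f\circ\enc),\qquad\pi f=\operatorname{Re}\big(\pi_0(f\circ\enc)\big)\circ\dec .
\]
Composition with $\enc$ does not raise the degree, and composition with $\dec$ multiplies it by at most $b$. Property (F1) follows from the bounds on $L$ above. Property (F2) follows from \eqref{eq:LV} and the real part of \eqref{eq:Lpi}, since $\dec\circ\enc$ is the identity. Property (F3) follows from \eqref{eq:Lpos}.
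\end{proof}

\end{document}
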